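# Steering a planar crowd of very small hard discs with one external agent — A gap between the particle problem and its mean-field limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controls for a large crowd guided by a few agents are commonly computed from a Vlasov equation, because the particle system converges to it. We show that this reasoning can fail on a fixed time interval and for independent random initial data. We take the planar herding model of Burger, Pinnau, Roth, Totzeck and Tse and give the $N$ individuals hard cores of any positive diameter below a non-explicit threshold $r_N$. A control chosen in advance then produces no collision with high probability, and its cost converges to the Vlasov cost. Nevertheless, the optimal particle cost stays below the optimal Vlasov cost by a constant independent of $N$.

The reason is that one agent who knows the initial state can trigger order $N$ collisions of a prescribed type by a uniformly vanishing change of its velocity. The result holds for every horizon, speed limit and smooth mean-field interaction with bounded derivatives. We assume that the second derivative of the agents' potential jumps on a circle, that the initial density is positive, log-Lipschitz and has an exponential moment, and that the initial tracking error is not zero.

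## 1. Introduction

Burger, Pinnau, Roth, Totzeck and Tse [4] studied a second order particle system guided by a few agents of bounded speed, like a flock guided by dogs. Their cost tracks the centre of mass and the variance of the crowd. They sampled the initial state from a density in the plane, optimized the particle system and its Vlasov limit, and found good numerical agreement. Behind these experiments lies a general question. If only finitely many agents are controlled, does the mean-field limit of the dynamics determine the limit of the optimal control problems?

For Lipschitz forces it does. Fornasier and Solombrino [11] and Fornasier, Piccoli and Rossi [10] proved $\Gamma$-convergence, the latter for finitely many leaders. Burger, Pinnau, Totzeck and Tse [5] obtained a convergence rate for the controls of a first order model. Controls acting on every particle are treated in [9]. In that setting optimal feedbacks may lose their regularity in the limit [3]. One expects a few agents to be the harmless case, since they act through a field which is Lipschitz uniformly in $N$.

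We show that the answer is in general negative. We add elastic hard cores to the planar model of [4]. They are so small that a fixed control produces no collision at all with high probability, so the mean-field equation is unchanged. Under assumptions (A) and (B) below we prove two results.

* One agent can make a positive fraction of the crowd undergo collisions of a prescribed non-degenerate type, near a prescribed place and time. It changes its velocity by only $o(1)$ in the supremum norm (Theorem 3.2).
* If the initial tracking error is not zero, every control can be improved in this way by an amount independent of $N$. In particular the optimal values do not converge to the mean-field value, and mean-field optimal controls are not asymptotically optimal (Theorem 3.1).

The agent acts as a Maxwell demon. It turns about $N^{0.6}$ near misses into collisions. The scattering angle of each is used to aim one of the two discs at a third, and so on. This yields $N^{0.6}$ simultaneous billiard shots of about $N^{0.4}$ collisions each. The shots are coupled through the mean field, and all unplanned collisions have to be avoided.

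The freedom of the scattering angle for very small balls is the basis of the shadowing theorems of Bolotin [2] and of Féjoz, Knauf and Montgomery [8]. These concern given collision chains of a fixed number of bodies. Steering by small perturbations of a sensitive system goes back to Shinbrot, Ott, Grebogi and Yorke [13]. Mertz, Nersesyan and Rissel [12] prove exact controllability of singular first order systems through one particle, for fixed $N$ and without a bound on the control. Atypical collision statistics of hard spheres appear as large deviations in [1]. Here the initial state is typical, $N\to\infty$, and the speed is bounded.

Sections 2 and 3 contain the models, the control problems and the results. In Section 4 we use the adjoint equation to find a profitable type of collision. The shots are constructed in Section 5. Section 6 excludes unplanned collisions and completes the proofs, and Section 7 discusses the scope of the results.

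## 2. Microscopic and Mean-Field Models

### 2.1. Microscopic Model

Fix $T>0$, $\alpha\ge0$, $M\ge1$, $u_{\max}>0$ and the initial positions of $M$ agents. The individuals have states $z_i=(x_i,v_i)\in\mathbb R^2\times\mathbb R^2$ and obey

$$
\dot x_i=v_i,\qquad \dot v_i=-\frac1N\sum_{j=1}^N\nabla\Phi_1(x_i-x_j)-\frac1M\sum_{m=1}^M\nabla\Phi_2(x_i-d_m)-\alpha v_i,\qquad \dot d_m=u_m. \tag{2.1}
$$

The admissible controls form the set $\mathcal U_{ad}=\{u\in L^\infty((0,T),\mathbb R^{2M}):|u_m|\le u_{\max}\}$. We assume:

**(A)** $\Phi_1$ and $\Phi_2$ are radial and $C^1$. The potential $\Phi_1$ is $C^4$, with bounded derivatives of orders one to four. For some $\varrho>0$, the potential $\Phi_2$ is $C^3$ on each of the sets $\{|x|\le\varrho\}$ and $\{|x|\ge\varrho\}$, with bounded derivatives of orders one to three. Its second radial derivative has a non-zero jump at $\varrho$.

All forces are thus bounded and Lipschitz, as required in [4]. An example is the finite-range repulsion $\Phi_2=R(1-|x|^2/\varrho^2)_+^2$ with any $R>0$. One may add to it any potential with the regularity of $\Phi_1$.

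The individuals are discs of diameter $r\ge0$. For $r=0$ they follow (2.1). For $r>0$, two discs in contact, with velocities $v,v_*$ and line of centres $\omega\in\mathbb S^1$, continue with

$$
v'=v-((v-v_*)\cdot\omega)\,\omega,\qquad v_*'=v_*+((v-v_*)\cdot\omega)\,\omega. \tag{2.2}
$$

For a given initial state, we call a control *regular* if it produces finitely many contacts in $[0,T]$, none of them tangential, and no disc touches two others at once. The motion is then unique.

**(B)** The initial states are independent with density $f_0>0$. The function $\log f_0$ is Lipschitz, and $\int e^{c|z|}f_0\,dz<\infty$ for some $c>0$.

A statement holds *with high probability* (w.h.p.) if it holds on events whose probability tends to one as $N\to\infty$.

### 2.2. Mean-Field Model

With $\rho_t$ the spatial marginal of $f_t$, the Vlasov equation is

$$
\partial_tf+v\cdot\nabla_xf+\nabla_v\cdot\big((F-\alpha v)f\big)=0,\qquad F=-\nabla U,\qquad U=\Phi_1*\rho_t+\frac1M\sum_m\Phi_2(\cdot-d_m). \tag{2.3}
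$$

### 2.3. Remarks on Well-Posedness

We use the classical theory for bounded Lipschitz forces [7]. Equation (2.3) is uniquely solvable by characteristics for probability measures with finite second moment. For $p=1,2$, two solutions satisfy

$$
W_p(\mu_t,\tilde\mu_t)\le C\big(W_p(\mu_s,\tilde\mu_s)+\|d-\tilde d\|_\infty\big), \tag{2.4}
$$

where $W_p$ is the Wasserstein distance. Between collisions the empirical measure $\mu_t^N$ is a solution.

The characteristic flow is bi-Lipschitz and multiplies Lebesgue measure by $e^{-2\alpha t}$. Hence $f_t$ satisfies the bounds in (B) and is bounded below on compact sets, uniformly in $t$ and $u$.

For two solutions of (2.1) with $r=0$ and the same control, Gronwall's lemma gives, for all $s,t\in[0,T]$,

$$
\sum_i|\delta z_i(t)|\le C\sum_i|\delta z_i(s)|,\qquad |\delta z_i(t)|\le C|\delta z_i(s)|+\frac CN\sum_j|\delta z_j(s)|. \tag{2.5}
$$

Here and below, $\delta$ denotes a difference.

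## 3. The Optimal Control Problems

Let $\mathbb E(\mu)$ and $\mathbb V(\mu)$ be the mean and the variance of the spatial marginal of $\mu$. For weights $\sigma_1,\sigma_2,\sigma_3\ge0$ and targets $E_{\rm des}$, $\bar V$, the cost of [4] is

$$
J=\frac1T\int_0^T\mathcal C(\mu_t)+\frac{\sigma_3}{2M}|u(t)|^2\,dt,\qquad 
\mathcal C(\mu)=\frac{\sigma_1}4|\mathbb V(\mu)-\bar V|^2+\frac{\sigma_2}2|\mathbb E(\mu)-E_{\rm des}|^2 .
$$

We write $J_{N,r}(u)$ if $\mu_t=\mu^N_t$, and $J_\infty(u)$ if $\mu_t=f_t$.

**Problem 1.** Given the sampled initial state, find the infimum $\mathcal V_{N,r}$ of $J_{N,r}$ over the regular controls in $\mathcal U_{ad}$. For $r=0$ all admissible controls count as regular.

**Problem 2.** Find $\mathcal V_\infty=\min_{\mathcal U_{ad}}J_\infty$.

The minimum exists by weak compactness and (2.4). Since $W_2(\mu_0^N,f_0)\to0$ in probability, (2.4) also gives $\sup_u|J_{N,0}(u)-J_\infty(u)|\to0$. Thus $\mathcal V_{N,0}\to\mathcal V_\infty$ in probability. For positive diameters this is no longer true.

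**Theorem 3.1.** *Assume (A), (B) and $\mathcal C(f_0)>0$, and let $u\in\mathcal U_{ad}$. There are $\gamma>0$ and numbers $r_N>0$ such that w.h.p. the following holds for every $r\in(0,r_N]$.*

*(a) The control $u$ produces no collision, and $J_{N,r}(u)=J_\infty(u)+o(1)$.*

*(b) There is a regular $\tilde u\in\mathcal U_{ad}$, differing from $u$ only for the first agent, with*
$$\|\tilde u-u\|_\infty=o(1),\qquad J_{N,r}(\tilde u)\le J_\infty(u)-\gamma .$$

*In particular, taking for $u$ a solution of Problem 2, w.h.p. $\mathcal V_{N,r}\le\mathcal V_\infty-\gamma$ for all $r\in(0,r_N]$.*

All $o(1)$ terms are bounded by deterministic null sequences, independently of $r$. Part (b) rests on the following result, which does not involve the cost.

**Theorem 3.2.** *Assume (A) and (B). Let $u\in\mathcal U_{ad}$, $t_\circ\in(0,T)$, $\varepsilon>0$, and let $x_\circ$ satisfy $|x_\circ-d_1(t_\circ)|\notin\{0,\varrho\}$. Let $v,v_*,\omega$ be such that $v-v_*$ is neither parallel nor orthogonal to $\omega$, and define $v',v'_*$ by (2.2).*

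*For every sufficiently small $\theta>0$ there are $r_N>0$ and $t_e=t_\circ+o(1)$ with the following property. W.h.p., for every $r\in(0,r_N]$, there is a regular $\tilde u\in\mathcal U_{ad}$, differing from $u$ only for the first agent, such that:*

*(a) $\|\tilde u-u\|_\infty=o(1)$, and all collisions occur in $(t_\circ,t_e)$.*

*(b) Between $t_\circ$ and $t_e$, a set of $(\theta+o(1))N$ individuals passes from the $\varepsilon$-ball around $(x_\circ,v)$ to the one around $(x_\circ,v')$. A disjoint set of $(\theta+o(1))N$ individuals passes likewise from $(x_\circ,v_*)$ to $(x_\circ,v_*')$.*

*(c) During $[t_\circ,t_e]$ every state changes by $O(1)$. Outside the two sets, all but $o(N)$ states change by $o(1)$.*

## 4. First Order Effect of Collisions

### 4.1. Adjoint of the Mean-Field System

Fix $u\in\mathcal U_{ad}$ and the solution $f$ of (2.3). The first variation of $\mathcal C$ at $f_t$ is

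$$
\mathcal C'_t(x)=\frac{\sigma_1}2(\mathbb V(f_t)-\bar V)|x-\mathbb E(f_t)|^2+\sigma_2(\mathbb E(f_t)-E_{\rm des})\cdot x .
$$

Let $X_{s,t}(z)$ be the position at time $s$ of the characteristic which passes through $z$ at time $t$. We use the adjoint equation of [4] in the integral form

$$
g(t,z)=\int_t^TS(s,X_{s,t}(z))\,ds,\qquad 
S(t,x)=\mathcal C_t'(x)-\int\nabla\Phi_1(y-x)\cdot\nabla_wg(t,y,w)\,f_t(y,w)\,dy\,dw .
$$

Move $\nabla_w$ onto $f_t$ and recall that $|\nabla f_t|\le Cf_t$. This gives a linear Volterra equation for $S$, uniquely solvable in the class $|S|\le C(1+|x|^2)$. The solution is $C^1$ in $x$, with $|\nabla S|\le C(1+|x|)$. Hence $g$ is locally Lipschitz, $|\nabla_zg|\le C(1+|z|)$, and

$$
\partial_tg+v\cdot\nabla_xg+(F-\alpha v)\cdot\nabla_vg=-S\quad\text{a.e.},\qquad g(T,\cdot)=0. \tag{4.1}
$$

**Proposition 4.1.** *Let $\nu$ be a signed measure of total variation at most $4$, supported in a fixed compact set. Let $0<\theta\le1$, and suppose that $f_{t_\circ}+\theta\nu$ is a probability measure. Let $\mu_t$ be the solution of (2.3) starting from it at time $t_\circ$. Then, uniformly in $\nu$,*
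$$\int_{t_\circ}^T\mathcal C(\mu_t)-\mathcal C(f_t)\,dt=\theta\int g(t_\circ,\cdot)\,d\nu+O(\theta^2).$$

*Proof.* By (2.4) with $p=1$, the force difference $\delta F=-\nabla\Phi_1*(\mu_t-f_t)$ is uniformly $O(\theta)$. So are the differences of the two flows and of their inverses.

Write $\mu_t=\tilde f_t+\theta\tilde\nu_t$, where $f_{t_\circ}$ and $\nu$ are transported by the flow of $\mu$. As $\log f_{t_\circ}$ is Lipschitz, $\tilde f_t=(1+O(\theta))f_t$ pointwise. The first two moments therefore change by $O(\theta)$, and
$$\mathcal C(\mu_t)-\mathcal C(f_t)=\int\mathcal C_t'\,d(\mu_t-f_t)+O(\theta^2).$$
By (4.1) and the definition of $S$,
$$
\begin{aligned}
\frac d{dt}\int g\,(\tilde f_t-f_t)&=-\int S\,(\tilde f_t-f_t)+\int\delta F\cdot\nabla_vg\,\tilde f_t\\
&=-\int S\,(\tilde f_t-f_t)+\int(S-\mathcal C'_t)\,d(\mu_t-f_t)+O(\theta^2)\\
&=\theta\int S\,d\tilde\nu_t-\int\mathcal C'_t\,d(\mu_t-f_t)+O(\theta^2).
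\end{aligned}
$$
The left side integrates to zero over $[t_\circ,T]$. Finally, $\int_{t_\circ}^T\int S\,d\tilde\nu_t\,dt=\int g(t_\circ,\cdot)\,d\nu+O(\theta)$. ∎

### 4.2. Existence of a Profitable Collision

**Proposition 4.2.** *If $\mathcal C(f_0)>0$, there are $t_\circ,x_\circ,v,v_*,\omega$ as in Theorem 3.2 such that*
$$g(t_\circ,x_\circ,v')+g(t_\circ,x_\circ,v_*')<g(t_\circ,x_\circ,v)+g(t_\circ,x_\circ,v_*).$$

*Proof.* It suffices to find parameters for which the two sides differ. Indeed, (2.2) is an involution, so we may choose the sign. The inequality is an open condition, so we may arrange the conditions of Theorem 3.2.

Suppose that the two sides always agree. Then $\partial_\omega\partial_{\omega^\perp}g=0$ in the velocity variable, in the sense of distributions, for every $\omega$. As in the classical description of collision invariants [6], this gives
$$g=a(t,x)+b(t,x)\cdot v+c(t,x)|v|^2 .$$
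The coefficients are locally Lipschitz and vanish at $t=T$. Comparing powers of $v$ in (4.1) yields, almost everywhere,
$$
\nabla c=0,\qquad \operatorname{sym}\nabla b=(2\alpha c-\dot c)\,\mathrm{Id},\qquad \nabla(a-2cU)=\alpha b-\partial_tb,\qquad \partial_ta-b\cdot\nabla U=-S .
$$
The first two identities give $c=c(t)$ and $b=b_0(t)+b_1(t)x+b_2(t)x^\perp$, with $b_1=2\alpha c-\dot c$. The curl of the third gives $\dot b_2=\alpha b_2$, so $b_2=0$. The third also shows that $a-2cU$ is a quadratic polynomial in $x$ with Lipschitz coefficients.

Insert this into the fourth identity. The functions $S$, $U$, $\partial_t(\Phi_1*\rho_t)$ and $\nabla\Phi_1*\rho_t$ are $C^1$ in $x$. Hence, for a.e. $t$, so is
$$\sum_m\big(b(t,x)+2c(t)u_m(t)\big)\cdot\nabla\Phi_2(x-d_m(t)).$$
Its normal derivative cannot jump at $x=d_1+\varrho e$, where $|e|=1$. For all but finitely many $e$, and then for all $e$, this means
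$$\sum_{m:\,d_m=d_1}\Big[\big(b(t,d_1)+2cu_m\big)\cdot e+b_1\varrho\Big]=0 .$$
Adding the identities for $e$ and $-e$ gives $b_1=0$. Thus $\dot c=2\alpha c$, so $c=0$. The same identity now gives $b_0=0$.

Consequently $\nabla_vg=0$ and $\nabla a=0$, and $\mathcal C_t'=S=-\partial_ta$ is constant in $x$. This forces $\mathcal C(f_t)=0$ for a.e. $t$, which contradicts $\mathcal C(f_0)>0$ by continuity. ∎

## 5. Construction of the Control

We fix the data of Theorem 3.2 and take $\theta\le1$.

### 5.1. Scales and the Nominal Chain

Put $L=\log N$. We write $X\lesssim Y$ if $X\le L^CY$ for large $N$. The construction uses the following scales.

| Scale | Meaning |
|---|---|
| $n=\lfloor N^{0.605}\rfloor$ | number of chains of collisions |
| $\ell=N^{-0.499}$ | time between successive collisions of a chain |
| $\lambda=N\ell/n\sim N^{-0.104}$ | order of the duration of a chain |
| $\tau=N^{-0.178}$ | duration of the first flights of a chain |
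| $h=N^{-0.607}$, $A=N^{-0.608}$ | duration and amplitude of one movement of the agent |
| $\eta=N^{-1.216}$ | distance of a near miss |

With $\kappa=10^{-3}$, they satisfy

$$
\begin{gathered}
N\ell^2=N^{2\kappa},\qquad nh\le N^{-2\kappa},\qquad \frac Ah=\frac\eta{Ah}=N^{-\kappa},\qquad N^2\tau\eta\sim N^\kappa n,\\
A+\lambda^5\ll\ell\ll\lambda^2\tau,\qquad \tau\ll\lambda,\qquad \frac nN\,\tau^5\ll Ah .
\end{gathered}\tag{5.1}
$$

The *reference control* is $u$ with $u_1$ replaced by $(1-N^{-\kappa/2})u_1$. Let $\Sigma_t$ be the circle of radius $\varrho$ around the first agent under this control.

**A large velocity.** Choose a point $x_\times$ of the circle $|x-d_1(t_\circ)|=\varrho$, with unit normal $e$, as follows. The vector $x_\circ-x_\times$ must be neither parallel nor orthogonal to $e$, and orthogonal to neither $v_*'-v$ nor $v'-v_*'$. This excludes only finitely many points. For a small $\varsigma>0$ put
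$$q=(x_\circ-x_\times)/\varsigma .$$
Consider curves with $|\ddot x+\alpha\dot x|\le\|\nabla\Phi_1\|_\infty+\|\nabla\Phi_2\|_\infty$. For small $\varsigma$ and large $N$, Taylor's formula gives three facts.

* **(Q1)** If the state at $t_\circ$ is within $2\varsigma$ of $(x_\circ,q)$, the curve crosses $\Sigma_t$ at a time $t_\circ-\varsigma+O(\varsigma^2)$. The normal there is $e+O(\varsigma)$ and the relative radial speed is at least one. All such curves cross in the same direction.
* **(Q2)** If the state at $t_\circ$ is within $2\varsigma$ of $(x_\circ,v_*')$, the curve keeps a fixed positive distance from $\Sigma_t$ during $[t_\circ-2\varsigma,t_\circ]$.
* **(Q3)** Two curves which meet with relative speed at least $|q|/2$ have no other meeting in $[0,T]$.

For (Q1), note that $x(t)=x_\circ+q(t-t_\circ)+O(\varsigma)$ and $\dot x=q+O(1)$ on $[t_\circ-2\varsigma,t_\circ]$. For (Q3), the distance at a time $s$ from the meeting is at least $c|q||s|-Cs^2$.

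**The nominal chain.** Let $K=2\lfloor\theta N/n\rfloor+2$. A chain consists of individuals $P_0,\dots,P_K$. In its $k$-th collision, $P_k$ receives an impulse $I_k$ and $P_{k-1}$ receives $-I_k$. Put $\bar I=v_*'-v_*=v-v'$. The nominal incoming velocities $\bar v_k$ and impulses $\bar I_k$ are:

| $k$ | $0$ | $1$ | even, $2\le k<K$ | odd, $k\ge3$ | $K$ |
|---|---|---|---|---|---|
| $\bar v_k$ | $q$ | $v_*'$ | $v$ | $v_*$ | $q$ |
| $\bar I_k$ | $0$ | $0$ | $0$ | $\bar I$ | $v_*'-q$ |
| type | | light | light | full | last |

The full collisions are those we want. A light collision only aims an individual at its next partner.

The nominal relative velocities before and after collision $k$ are
$$w_k=\bar v_{k-1}+\bar I_{k-1}-\bar v_k,\qquad w_k'=w_k-2\bar I_k .$$
They take finitely many values, independent of $N$, and

$$
w_k'\cdot w_{k+1}\ne0\qquad(1\le k<K). \tag{5.2}
$$

For $2\le k\le K-2$ this product equals $-((v-v_*)\cdot\omega^\perp)^2$. For $k=1$ and $k=K-1$ it is non-zero by the choice of $x_\times$, if $\varsigma$ is small.

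Let $\ell_0=\ell_1=\ell_2=\tau$, and $\ell_k=\ell$ for $k\ge3$. The nominal times are $T_0=t_\circ$ and $T_{k+1}=T_k+\ell_k$. Put $t_e=T_K+\tau$, so that $t_e-t_\circ\le3\lambda$.

For a small $\beta>0$ define offsets $D_0=0$, $D_k=\beta w_k^\perp$ for light $k$, and $D_k=\bar I$ for full $k$. To $\xi\in\mathbb R^2$ we attach uniform motions $\Lambda_k^\xi$ with velocities $\bar v_k$, determined by
$$\Lambda_0^\xi(T_1)=\xi,\qquad \Lambda^\xi_{k+1}(T_{k+1})=\Lambda^\xi_k(T_{k+1})+\ell_{k+1}D_k .$$
All of them stay within $C\lambda$ of $\xi$ during $[t_\circ,t_e]$.

Let $\Omega$ be the square of side $\min(\varsigma,\varepsilon/2)$ centred at $x_\circ$. Divide it into $m_\Omega$ equal square *cells* of side between $\beta^2\tau/2$ and $\beta^2\tau$.

**Order of the constants.** We fix $\varsigma$ first. Then we fix a small $\varepsilon_0\le1/10$ (Lemma 6.1), a large $B$ (Proposition 5.6), then $\beta$, and then $\theta$. Finally $N\to\infty$. Constants in $O(\varsigma)$ and $O(\varsigma^2)$ are independent of $\varsigma$. Other implicit constants may depend on $\varsigma$, but not on $\varepsilon_0,B,\beta,\theta,N$, unless we say so.

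### 5.2. The Reference Motion

Let $y_i$ be the trajectories of (2.1) with $r=0$ under the reference control. In Sections 5.2–5.4 we write $z_i=(y_i,\dot y_i)$.

**Lemma 5.1.** *The following holds for the reference control, and equally for any deterministic sequence of admissible controls.*

*(a) W.h.p. $|z_i(t)|\le CL$ for all $i$ and $t$.*

*(b) Consider at most $N^C$ deterministic pairs $(t,Q)$. Here $Q$ is a rectangular box in a fixed compact subset of $\mathbb R^4$, with sides at least $N^{-1/2+\kappa/2}$ and $N|Q|\ge N^\kappa$. W.h.p. each $Q$ contains $z_i(t)$ for at least $cN|Q|$ labels $i\le N/2$, and for at least $cN|Q|$ labels $i>N/2$.*

*(c) The logarithm of the joint density of $(z_i(t_\circ))_i$ is $C$-Lipschitz for the norm $\sum_i|z_i|$.*

*(d) Take at most four distinct labels $i_k$ and arbitrary times $t_k$. Form a vector whose $k$-th entry is $z_{i_k}(t_k)$, or $z_{i_k}(t_k)-z_{i_l}(t_k)$ for some $l<k$. Its density is bounded by $C$.*

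*Proof.* Part (a) follows from the exponential moment and the boundedness of the forces.

For (b) we use the coupling of [14]. Let $\bar z_i=(\bar x_i,\dot{\bar x}_i)$ be the Vlasov characteristics with the same initial states. They are independent, and Gronwall's lemma gives
$$\max_{i,t}|z_i-\bar z_i|\le C\max_i\int_0^T\Big|\frac1N\sum_j\nabla\Phi_1(\bar x_i-\bar x_j)-\nabla\Phi_1*\rho_t(\bar x_i)\Big|\,dt .$$
By the inequalities of Hoeffding and Jensen, each integral has Gaussian tails at scale $N^{-1/2}$. So the left side is at most $LN^{-1/2}$ w.h.p. Now apply Chernoff's bound to the $\bar z_i$ and the concentric boxes with halved sides.

Part (c) follows from (B) and (2.5), since the $N$-particle flow multiplies Lebesgue measure by a constant.

For (d), fix the initial states of all other individuals. By (2.5), used in both time directions, the map from the remaining initial states to the vector has a $C$-Lipschitz inverse for large $N$. The density $f_0$ is bounded, being integrable and log-Lipschitz. ∎

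### 5.3. Selection of the Chains

Within a chain we write $y_k$ for the trajectory of $P_k$, and similarly for other quantities.

**Lemma 5.2.** *W.h.p. there are $n$ disjoint pairs $(P_0,P_1)$ with labels at most $N/2$. Each is attached to a cell, at most $3n/m_\Omega$ to any one cell, and the following holds.*

*(a) If $\xi$ is the centre of the cell, then $y_k-\Lambda_k^\xi=o(\tau)$ and $\dot y_k-\bar v_k=o(1)$ on $[t_\circ,t_\circ+3\tau]$, for $k=0,1$. Moreover $|y_0-y_1|\le\eta$ at some time $t^\sharp=T_1+o(\tau)$.*

*(b) At no time are members of two different pairs both within $L^2h$ of $\Sigma_t$.*

*Proof.* *Step 1: near misses in one cell.* Use coordinates parallel and transversal to $w_1$. For $k=0,1$, let $Q_k$ be the box centred at $(\Lambda_k^\xi(t_\circ),\bar v_k)$ with half-sides $\tau/L^2$ in position and $1/L^2$ in velocity. As the one exception, the transversal position half-side of $Q_0$ is $\tau/L$.

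Condition on the sets of labels $i\le N/2$ with $z_i(t_\circ)\in Q_0$ and with $z_i(t_\circ)\in Q_1$. By Lemma 5.1(b) we may assume that their sizes satisfy $m_0,m_1\gtrsim N\tau^2$. Let $\zeta_i$ be the transversal position coordinate at $t_\circ$, measured from the centre of the box.

For $i$ in $Q_0$ and $j$ in $Q_1$, the parallel component of $y_i-y_j$ vanishes at exactly one time of $[t_\circ,t_\circ+2\tau]$. That time is $T_1+O(\tau/L^2)$, and the transversal component then equals $b_{ij}=\zeta_i+O(\tau/L^2)$. Call the pair *close* if $|b_{ij}|\le\eta$. Close pairs satisfy (a).

If one or two of the coordinates $\zeta$ are changed, then
$$\delta b_{ij}=\delta\zeta_i-\delta\zeta_j+O(\tau^2)\max|\delta\zeta|,$$
because the forces are Lipschitz. By Lemma 5.1(c), these coordinates are uniformly distributed given all others, up to a factor $1+o(1)$ in the density.

Put $\pi_0=L\eta/\tau$. Varying $\zeta_i$ shows that a pair is close with probability $(1+o(1))\pi_0$. If $i\neq i'$, varying $\zeta_i,\zeta_{i'}$ shows that $(i,j)$ and $(i',j')$ are both close with probability $(1+o(1))\pi_0^2$. If $i=i'$ and $j\ne j'$, varying $\zeta_i,\zeta_{j'}$ bounds this probability by $CL\pi_0^2$.

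The number of close pairs thus has mean $(1+o(1))m_0m_1\pi_0\gtrsim N^\kappa n\tau^2\to\infty$. Its variance is $o(1)$ times the squared mean. By the inequalities of Chebyshev and Markov, w.h.p. three quarters of the cells have at least $2N^{3\kappa/4}n\tau^2$ close pairs.

*Step 2: removal of conflicts.* Two close pairs *conflict* if they share an individual or violate (b). We work on the event of Lemma 5.1(a).

A close pair is at distance $\lesssim\eta$ at one of $O(\tau/\eta)$ grid times. A violation of (b) puts two individuals in an annulus of width $\lesssim h$ at one of $O(1/h)$ grid times. By Lemma 5.1(d) and (5.1), the expected number of conflicts is
$$\lesssim N^3(\tau\eta)^2+N^4(\tau\eta)^2h\lesssim n .$$
So w.h.p. at most $N^{\kappa/2}n$ pairs are involved in a conflict. Remove them. Only $o(m_\Omega)$ cells lose more than $N^{3\kappa/4}n\tau^2$ pairs. Hence half of the cells keep at least that many, and we select $n$ pairs evenly from these cells. ∎

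**Lemma 5.3.** *If $\beta$ and then $\theta$ are small, w.h.p. these pairs extend to $n$ disjoint chains with the following properties. During $[t_\circ,t_e]$, the members of a chain stay within $C\lambda$ of a point $\xi$ of its cell, and $|\dot y_k-\bar v_k|\le2\beta^2$. For $1\le k<K$ and $|t-T_{k+1}|\le\ell_{k+1}$,*

$$
y_{k+1}(t)-y_k(t)=\ell_{k+1}D_k+(\bar v_{k+1}-\bar v_k)(t-T_{k+1})+O(\beta^2\ell_{k+1}). \tag{5.3}
$$

*Proof.* Fix the initial state. For each pair $a=1,\dots,n$, draw $\xi_a$ uniformly from its cell, independently. For $2\le k\le K$, say that a label $i>N/2$ *fits* the slot $(a,k)$ if
$$|y_i(T_{k+1})-\Lambda_k^{\xi_a}(T_{k+1})|\le\beta^2\ell,\qquad|\dot y_i(T_{k+1})-\bar v_k|\le\beta^2 .$$
Such velocities change by $O(\lambda)$ during $[t_\circ,t_e]$. The assertions therefore hold once the slots are filled with distinct fitting labels.

Apply Lemma 5.1(b) to a fine grid of boxes. W.h.p. every slot is fitted by at least $c_1N\ell^2$ labels, whatever the $\xi_a$ are. Here $c_1$, and $C_1$ below, may depend on $\beta$ and $\Omega$, but not on $\theta$.

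A label fits at most two slots of one chain. Indeed, $v,v_*,q$ are distinct. For $3\le k<k+2m<K$, the prescribed positions of the slots $k$ and $k+2m$ differ by $m\ell(v+v_*'+O(\beta))$. A fitting individual moves by $m\ell(2\bar v_k+O(\beta^2))$ in the meantime, and $v+v_*'$ equals neither $2v$ nor $2v_*$.

The number of slots fitted by a given label is thus a sum of independent variables with values in $[0,2]$. The densities of the $\xi_a$ add up to at most $3n/|\Omega|$. So its mean is at most
$$K\cdot\frac{3n}{|\Omega|}\cdot\pi\beta^4\ell^2\le C_1\theta N\ell^2 .$$
Since $N\ell^2=N^{2\kappa}$, Chernoff's bound provides a choice of the $\xi_a$ for which no label fits more than $2C_1\theta N\ell^2$ slots. If $2C_1\theta\le c_1$, Hall's marriage theorem fills all slots. ∎

### 5.4. The Movements of the Agent

By (Q1), the individual $P_0$ of chain $a$ crosses $\Sigma_t$ near the time $t_\circ-\varsigma$. Round the crossing time to $s_a\in N^{-1}\mathbb Z$. By Lemma 5.2(b), the windows $[s_a-h,s_a+h]$ are disjoint.

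Fix $\psi\in C_c^\infty(-1,1)$ with $\int\psi=0$ and $\int_0^1\psi=1$. For $p\in[-1,1]^n$, add

$$
A\,e\sum_{a=1}^np_a\,\psi\Big(\frac{t-s_a}h\Big) \tag{5.4}
$$

to the reference path of the first agent. This changes its velocity by $O(N^{-\kappa})$. The resulting control $\tilde u$ is admissible, and $\|\tilde u-u\|_\infty=o(1)$. Let $\hat y_i$ be the trajectories under $\tilde u$ with $r=0$.

**Lemma 5.4.** *W.h.p. the following holds uniformly in $p$. All $\hat y_i-y_i$ and their derivatives are $O(A)$. For chain $a$ and $t\in[t_\circ,t_\circ+2\tau]$,*
$$(\hat y_0-\hat y_1)-(y_0-y_1)=Ah\,\big[\Gamma\varsigma\,p_a\,e+O(\varsigma^2)+o(1)\big],$$
*where $\Gamma\ne0$ is, up to a fixed sign, the jump in (A) divided by $M$.*

*Proof.* Put $\zeta_i=\hat y_i-y_i$. Then
$$\ddot\zeta_i+\alpha\dot\zeta_i=H_i(t)\zeta_i+R_i+O\Big(\frac1N\sum_j|\zeta_j|\Big).$$
The matrices $H_i$ are bounded by the Lipschitz constants of the forces. The term $R_i$ is the change of the first agent's force, evaluated at $y_i$. It is $O(A)$ and vanishes outside the windows. This gives the first assertion.

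Put $G_i(t)=\int_0^tR_i$. Integrating once and applying Gronwall's lemma gives

$$
\|\zeta_i\|_\infty\le C\|G_i\|_{L^1}+\frac CN\sum_j\|G_j\|_{L^1}. \tag{5.5}
$$

Call $i$ *exposed* to window $a$ if $y_i(s_a)$ is within $L^2h$ of $\Sigma_{s_a}$. If $i$ is not exposed, only one smooth piece of $\Phi_2$ is evaluated during the window. Then $\int\psi=0$ shows that the integral of $R_i$ over the window is $\lesssim Ah^2$. In all cases, integrals over parts of a window are $O(Ah)$. If $i$ is exposed $n_i$ times, we obtain
$$\|G_i\|_{L^1}\lesssim Ah\,(n_i+nh).$$

Let $\varphi(t)$ be the fraction of individuals with $|z_i(t)|\le CL$ which are within $2L^2h$ of $\Sigma_t$. By Lemma 5.1(d), the expectation of $\varphi(t)^2$ is $\lesssim h^2+h/N\lesssim h^2$. Hence $\|\varphi\|_{L^2}\lesssim h$ w.h.p., and
$$\frac1N\sum_in_i\le\frac1{2h}\int_{\rm windows}\varphi\,dt\lesssim(nh)^{1/2}\le N^{-\kappa}.$$
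So the last term of (5.5) is $o(Ah)$.

By Lemma 5.2(b) and (Q2), the individual $P_1$ of chain $a$ is never exposed. Its displacement is therefore $o(Ah)$. The individual $P_0$ is exposed only to window $a$, so all other sources displace it by $o(Ah)$.

It crosses the circle transversally within $1/N$ of $s_a$, at a normal $e_a=e+O(\varsigma)$. Outside a time interval of length $O(A)$ we may linearize the force on each side of the crossing. The two one-sided Hessians of $\Phi_2/M$ differ by $\Gamma e_a\otimes e_a$. Hence $P_0$ receives the impulse
$$Ah\,\big[\Gamma p_a(e_a\cdot e)e_a+o(1)\big].$$
The displacement at time $t$ is $(t-s_a)(\mathrm{Id}+O(\varsigma))$ times this impulse, up to $o(Ah)$. Since $t-s_a=\varsigma+O(\varsigma^2)+o(1)$, the claim follows. ∎

### 5.5. The Collision Conditions

Given $p$, prescribe for every chain times $t_k$ with $|t_k-T_k|\le\varepsilon_0\ell_k$, and bounded impulses $I_k$. Let $x_i$ solve (2.1) under $\tilde u$ with these impulses imposed, whether or not the partners are in contact. Put
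$$W_k=\dot x_{k-1}(t_k-)-\dot x_k(t_k-).$$
The positions and the $W_k$ depend continuously on $p$, the times and the impulses. For $r>0$ and $I_k\ne0$, the impulse $I_k$ is that of a non-tangential elastic collision exactly when

$$
I_k\cdot(W_k-I_k)=0, \tag{5.6}
$$
$$
x_k(t_k)-x_{k-1}(t_k)=r\,I_k/|I_k| . \tag{5.7}
$$

For $r=0$ the right side of (5.7) is read as zero.

The impulses change the mean field. Two cancellations make this effect small enough: collisions conserve momentum, and a uniform force does not change relative positions.

**Lemma 5.5.** *On $[t_\circ,t_e]$, the velocity $\dot x_i$ equals $\dot{\hat y}_i$ plus the impulses received by $i$, up to $O(\lambda)$. Moreover, for $1\le k<K$,*
$$(x_{k+1}-x_k)(t_{k+1})=(\hat y_{k+1}-\hat y_k)(t_{k+1})-I_k(t_{k+1}-t_k)+O(\lambda^5+|I_k|\ell_k^2),$$
*and*
$$(x_1-x_0)(t_1)=(\hat y_1-\hat y_0)(t_1)+O(n\tau^5/N).$$

*Proof.* The assertion on velocities follows from the boundedness of the forces and impulses.

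For the first formula, work on $[t_\circ,t_e]$ and put $s=\lambda$, $m=nK\le3N$. For the second, work on $[t_\circ,T_1+\varepsilon_0\tau]$ and put $s=\tau$, $m=n$. In both cases the interval has length $O(s)$ and contains at most $m$ pairs of impulses. The members of a chain which take part stay within $O(s)$ of its point $\xi$.

The difference $\zeta_i=x_i-\hat y_i$ satisfies, between impulses,
$$\ddot\zeta_i+\alpha\dot\zeta_i=O(|\zeta_i|)+G(t,x_i),\qquad G(t,x)=-\frac1N\sum_j\big[\nabla\Phi_1(x-x_j)-\nabla\Phi_1(x-\hat y_j)\big].$$
Let $\zeta_i^0$ be the sum of the terms $\pm I_k(t-t_k)_+$ belonging to $i$. Gronwall's lemma gives
$$|\zeta_i|\le Cs,\qquad\frac1N\sum_i|\zeta_i|\le C\frac mNs,\qquad\frac1N\sum_i|\zeta_i-\zeta_i^0|\le C\frac mNs^2 .$$
By Taylor's formula,
$$G(t,x)=\frac1N\sum_{\text{collisions}}\big[\nabla^2\Phi_1(x-\hat y_k)-\nabla^2\Phi_1(x-\hat y_{k-1})\big]I_k(t-t_k)_++O\Big(\frac mNs^2\Big).$$
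Partners are at distance $O(s)$, so $G=O(ms^2/N)$. The same argument with one more derivative gives $\nabla G=O(ms^2/N)$.

Let $\ddot c+\alpha\dot c=G(t,\xi)$, with zero data at $t_\circ$. Then $c=O(ms^4/N)$. For a member of the chain, $G(t,x_k)-G(t,\xi)=O(ms^3/N)$. Hence $\zeta_k-c=O(ms^5/N)$ up to its first impulse. Between $t_k$ and $t_{k+1}$,
$$\zeta_k-c=I_k(t-t_k)+O\big(ms^5/N+|I_k|(t-t_k)^2\big).$$
The curve $c$ cancels in the differences of positions. ∎

**Proposition 5.6.** *Suppose the conclusions of Lemmas 5.2–5.4 hold and $N$ is large. Let $0<r\le N^{-3}$. For each chain $a$, let $\omega^a$ be a unit vector within $\beta$ of $w_K/|w_K|$. Then there are $p$, times and non-zero impulses which solve (5.6) and (5.7) for all collisions, with $I_K/|I_K|=\omega^a$ and*

$$
|t_k-T_k|\le\varepsilon_0\ell_k,\qquad|W_k-w_k|\le\varepsilon_0,\qquad|I_k-\bar I_k|\le\varepsilon_0 . \tag{5.8}
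$$

*Proof.* For each chain write
$$t_1=t^\sharp+Ah\chi_1,\qquad t_k=T_k+\ell_k\chi_k\ \ (k\ge2),\qquad I_k=\frac{\ell_{k+1}}{\ell_k}(D_k+Y_k)\ \ (1\le k<K).$$
Group the unknowns into blocks $X_0=(p_a,\chi_1)$, $X_k=(Y_k,\chi_{k+1})$ for $1\le k<K$, and $I_K$. We let them range over the compact convex set given by
$$X_0\in[-1,1]^2,\qquad|X_k|\le\beta^{3/2}\ \ (k\text{ light}),\qquad|X_k|\le B\beta\ \ (k\text{ full}),\qquad|I_K-\bar I_K|\le\varepsilon_0 .$$
For small $\beta$, all impulses are non-zero on this set. By Lemmas 5.3–5.5, $W_k=w_k+O(\beta)$ for full $k$, and $W_k=w_k+O(B\beta)$ otherwise. In particular (5.8) holds. We construct a continuous self-map of the product of these sets over all chains.

*Blocks $1\le k<K$.* Let $\mathcal R_k\in\mathbb R^3$ consist of two residuals. The first is that of (5.6) for $k$, multiplied by $\ell_k/\ell_{k+1}$. The second is that of (5.7) for $k+1$, divided by $\ell_{k+1}$. By (5.1), (5.3) and Lemmas 5.4 and 5.5, they are
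$$(D_k+Y_k)\cdot(W_k-I_k)$$
and
$$D_k+(\bar v_{k+1}-\bar v_k)\chi_{k+1}-(D_k+Y_k)\frac{t_{k+1}-t_k}{\ell_k}+O(\beta^2).$$
Define $\mathcal M_k(Y,\chi)=(Y\cdot w_k',\,-Y-\chi w_{k+1})$. By (5.2), these maps have uniformly bounded inverses.

For light $k$ we have $D_k=O(\beta)$ and $D_k\cdot w_k=0$. For full $k$ we have $D_k\cdot(w_k-D_k)=0$ and $|\chi_k|\le\beta^{3/2}$. Expanding, we find
$$\mathcal R_k=\mathcal M_kX_k+\begin{cases}O(B^2\beta^2),&k\text{ light},\\ O(\beta+B^2\beta^2),&k\text{ full}.\end{cases}$$
Choose $B$ large and then $\beta$ small. Then $X_k-\mathcal M_k^{-1}\mathcal R_k$ lies in the range allowed for $X_k$.

*Block $0$.* By Lemmas 5.2, 5.4 and 5.5, and (5.1),
$$\mathcal R_0:=\frac{(x_0-x_1)(t_1)+rI_1/|I_1|}{Ah}=\mathcal M_0X_0+O(\varsigma^2)+o(1),\qquad\mathcal M_0(p,\chi)=\Gamma\varsigma p\,e+\chi w_1 .$$
As $\varsigma\to0$, the angle between $e$ and $w_1$ stays away from $0$ and $\pi$. Hence $\varsigma\|\mathcal M_0^{-1}\|$ stays bounded. If $\varsigma$ was chosen small enough, $X_0-\mathcal M_0^{-1}\mathcal R_0\in[-1,1]^2$.

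*Last block.* Replace $I_K$ by $(W_K\cdot\omega^a)\omega^a$. Since $\bar I_K=w_K$, this equals $\bar I_K+O(B\beta)$.

Brouwer's theorem gives a fixed point, and it has the stated properties. ∎

## 6. Unplanned Collisions and Proofs of the Theorems

The motion just constructed ignores contacts which were not prescribed. We show that for almost every initial state there are none, provided that $r$ is small and the $\omega^a$ are suitably chosen.

### 6.1. A Dimension Count

By *discrete data* we mean the labels of $n$ disjoint chains, together with numbers $s_a\in N^{-1}\mathbb Z\cap[h,t_\circ-h]$. For each $N$ there are finitely many choices.

An *$r$-history* consists of discrete data, an initial state $Z\in\mathbb R^{4N}$, a vector $p\in[-1,1]^n$, and times and impulses satisfying (5.6)–(5.8). For $r>0$ the impulses must be non-zero. Its *final normals* are the vectors $\omega^a=I_K/|I_K|$. An *accident* is a time at which two centres are at distance at most $r$, other than a prescribed contact of that pair.

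**Lemma 6.1.** *Let $\varepsilon_0$ be small, depending only on the nominal velocities, and let $N$ be large. The points $(Z,(\omega^a)_a)$ which belong to a $0$-history with an accident form a null set in $\mathbb R^{4N}\times(\mathbb S^1)^n$.*

*Proof.* *Step 1: coordinates.* Let $i$ and $j$ have an accident at time $\hat t$. Let $t^\flat$ be the point of $[t_\circ,t_e]$ nearest to $\hat t$. We sort the histories, with their accidents, into finitely many classes. A class fixes the discrete data, the pair $i,j$, the sign of $\hat t-t^\flat$ and the signs of all $t_k-t^\flat$.

Within a class, list the following numbers:

* $\hat t$ and $p$;
* the states of $i,j$ at $\hat t$ and of all other individuals at $t^\flat$, with velocities taken as left limits;
* for each chain, the angle of $\omega^a$ if $t_K\ge t^\flat$, and the number $I_1\cdot w_1^\perp$ if $t_1<t^\flat$.

We now delete some of them. The prescribed contacts at $t^\flat$ form a matching, and $\{i,j\}$ is not one of its edges. Together they form a forest. So we may delete one position per edge, each deleted position being equal to a retained one.

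For a chain with no collision at $t^\flat$ we delete velocity components. If it has a next collision $k$, we delete the component of the velocity of $P_k$ orthogonal to $w_k$. If it has a previous collision $k$, we delete the component of the velocity of $P_{k-1}$ orthogonal to $w_k'$.

If $\hat t\ne t^\flat$ and the individual concerned is $i$ or $j$, we use its partner in that collision instead. The partner is not in $\{i,j\}$. Indeed, by (Q3) the first pair of a chain does not meet before $t_\circ$, and the last pair does not meet after $t_e$.

Each chain loses at least as many numbers as it contributed in the third item. So at most
$$1+n+4N-2=4N+n-1$$
*coordinates* remain. We claim that, locally within a class, the history is a Lipschitz function of its coordinates. The set in the lemma is then a countable union of Lipschitz images of subsets of $\mathbb R^{4N+n-1}$, and hence null.

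*Step 2: weighted differences.* Take two histories of the class near a given one. Let $\Delta$ be the distance between their coordinates. Constants in $O_*(\Delta)$ may depend on $N$ and on the given history, whereas $C$ does not. Translate time in one history so that the two values of $t^\flat$ agree. The agents' forces then differ by $O_*(\Delta)$.

For each chain and each time direction, number the collisions $m=1,2,\dots$ going away from $t^\flat$. A collision at $t^\flat$ counts as forward. Denote their times and impulses by $t_{(m)}$ and $I_{(m)}$. Let $\delta I_{(0)}$ be the difference of the deleted velocity component for this direction, or zero if there is none.

Let $\ell_{(m)}\in\{\ell,\tau\}$ be the nominal duration of the flight between collisions $m$ and $m+1$. For $m=0$, use the flight leading to collision $1$. The intervals $[t_\circ,T_1]$ and $[T_K,t_e]$ count as flights of duration $\tau$. For the final collision in the given direction put $\ell_{(m)}=\ell_{(m-1)}$.

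Set $\underline\ell_{(m)}=\min_{m'\ge m}\ell_{(m')}$. In both directions $\underline\ell_{(m)}$ is non-decreasing, and the ratio $\ell_{(m)}/\underline\ell_{(m)}\ge1$ is non-increasing. Define
$$b_m=\frac{\ell_{(m)}|\delta I_{(m)}|+|\delta t_{(m+1)}|}{\underline\ell_{(m)}},\qquad V_m=\max\,(b_0+\dots+b_m),\qquad V_{-1}=0 .$$
Absent terms are zero, and the maximum is over all chains and both directions.

*Step 3: the mean field.* By (5.8), the collisions with different indices $k$ lie in disjoint time intervals, common to all chains. Up to the end of the interval containing collision $m+1$ of one chain, no chain has had more than $m+2$ collisions.

A collision changes positions by at most $C(\lambda|\delta I|+|\delta t|)$. In this time range, Gronwall's lemma therefore gives

$$
\frac1N\sum_l|\delta x_l|\le C\frac nN\lambda V_{m+2}+O_*(\Delta)=C\ell V_{m+2}+O_*(\Delta). \tag{6.1}
$$

If $\hat t\neq t^\flat$, we have also used the following consequence of (2.5). In that case $\ell_{(0)}/\underline\ell_{(0)}=\tau/\ell$, so by (5.1)
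$$|\delta z_i(t^\flat)|+|\delta z_j(t^\flat)|\le C\frac nN\frac\ell\tau V_0+O_*(\Delta)\le C\lambda\ell V_0+O_*(\Delta).$$
These differences, the retained coordinates and the mean field together change any position or velocity by at most
$$E_m=C\lambda\ell V_{m+2}+O_*(\Delta).$$

*Step 4: one collision.* We show that

$$
b_m\le CV_{m-1}+CE_m/\ell . \tag{6.2}
$$

Let $m\ge1$. Consider first the forward direction, and let $k$ be the original index of collision $m$. Subtracting the two versions of (5.6) gives
$$\delta I\cdot(W-I-\tilde I)+\tilde I\cdot\delta W=0,$$
where the tilde marks the second history. Hence
$$|\delta I_{(m)}\cdot w_k'|\le C\varepsilon_0|\delta I_{(m)}|+C|\delta W|.$$
The difference of the incoming relative velocities satisfies
$$|\delta W|\le C\big(|\delta I_{(0)}|+|\delta I_{(m-1)}|+|\delta t_{(m-1)}|+|\delta t_{(m)}|+E_m\big).$$
Subtracting the two contact conditions at collision $m+1$ gives
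$$
\begin{aligned}
\big|\ell_{(m)}\delta I_{(m)}+w_{k+1}\delta t_{(m+1)}\big|\le{}&C\varepsilon_0\big(\ell_{(m)}|\delta I_{(m)}|+|\delta t_{(m+1)}|\big)\\
&+C\big(|\delta t_{(m)}|+(\ell_{(0)}+\ell_{(m)})|\delta I_{(0)}|+E_m\big).
\end{aligned}
$$
The map $\mathcal M_k$ is invertible, so for small $\varepsilon_0$ the terms containing $\varepsilon_0$ can be absorbed. Dividing by $\underline\ell_{(m)}$ and using the two monotonicity properties gives (6.2).

In the backward direction, write (5.6) as $I\cdot(W^++I)=0$ with $W^+=W-2I$. The same estimates hold, up to signs, with $(w_k,w'_{k-1})$ in place of $(w_k',w_{k+1})$. So (5.2) applies again. At the final collision in either direction, the retained angle of $\omega^a$, or the retained number $I_1\cdot w_1^\perp$, replaces the contact condition.

It remains to treat $m=0$. If collision $1$ takes place at $t^\flat$, then $b_0=0$. Otherwise let $s\in(0,2\ell_{(0)}]$ be its distance in time from $t^\flat$. The deleted component is transversal to the relative velocity. If $\hat t=t^\flat$, the contact condition and (6.1) therefore give
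$$s|\delta I_{(0)}|+|\delta t_{(1)}|\le Cs^2\ell V_2+O_*(\Delta).$$
If $\hat t\ne t^\flat$, the left side is at most $CE_0$, and $s\ge\ell_{(0)}/2$. In both cases, multiplying by $\ell_{(0)}/s$ yields (6.2).

*Step 5: conclusion.* By (6.2),
$$V_m\le C_0V_{m-1}+C\lambda V_{m+2}+O_*(\Delta),$$
with $C_0\ge1$ independent of $N$. The sequence $V_m$ is eventually constant. So $V=\sum_{m\ge0}(2C_0)^{-m}V_m$ is finite, and
$$V\le\big(\tfrac12+4CC_0^2\lambda\big)V+O_*(\Delta).$$
For large $N$ this gives $V=O_*(\Delta)$. All times, all impulses and the full state at $t^\flat$ thus differ by $O_*(\Delta)$. So do $Z$ and the $\omega^a$, which proves the claim. ∎

### 6.2. Proof of Theorem 3.2

By Lemma 6.1 and Fubini's theorem, we can fix deterministic vectors $\omega^a$ as in Proposition 5.6 with the following property. For almost every $Z$, no $0$-history with these final normals has an accident.

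Let $\mathcal B_r$ be the closure of the set of $Z$ which have an $r'$-history with these final normals and an accident, for some $0<r'\le r$. We claim that $\bigcap_{r>0}\mathcal B_r$ is null.

Let $Z$ lie in this intersection. Take histories with accidents whose initial states tend to $Z$ and whose diameters $r'$ tend to zero. Along a subsequence, the discrete data and the pair of the accident are constant, and all other parameters converge. The limit is a $0$-history starting from $Z$ in which this pair meets.

This meeting is not a prescribed contact. Near a prescribed contact the relative speed is bounded below and the accelerations are bounded. So the squared distance of the partners is strictly convex on each side of $t_k$, on intervals whose length does not depend on $r'$. Its one-sided derivatives at $t_k$ are $-2r'|I_k|$ and $2r'|I_k|$. Hence the distance exceeds $r'$ on these intervals, except at $t_k$. The limit therefore has an accident, and the claim follows.

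Choose $r_N\in(0,N^{-3}]$ with $\mathbb P(Z\in\mathcal B_{r_N})\le1/N$. W.h.p. $Z\notin\mathcal B_{r_N}$ and the conclusions of Lemmas 5.1–5.4 hold. For every $r\in(0,r_N]$, Proposition 5.6 then gives an $r$-history without accident. It is the hard disc motion under $\tilde u$, and $\tilde u$ is regular.

Assertion (a) holds by construction. For even $k\in[2,K-2]$, Lemma 5.5 shows that the velocity of $P_k$ passes from $v+O(\beta^2)$ to $v'+O(B\beta)$. For odd $k\in[3,K-3]$, it passes from $v_*+O(\beta^2)$ to $v_*'+O(B\beta)$. All these individuals stay within $o(1)$ of $\Omega$, and each of the two sets has $(\theta+o(1))N$ members. This gives (b) for small $\beta$.

The remaining chain members number $4n=o(N)$. Every individual receives at most two bounded impulses. The states of those outside the chains change by $O(L\lambda)$. This gives (c). ∎

### 6.3. Proof of Theorem 3.1

(a) Apply Lemma 5.1(a) and (d) to the control $u$, on a time grid of mesh $N^{-3}$. The probability that two point particles ever come within $N^{-3}$ is at most $L^CN^2N^{-3}+o(1)$. So w.h.p. there is no collision for any $r\le N^{-3}$, and $J_{N,r}(u)=J_{N,0}(u)=J_\infty(u)+o(1)$.

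(b) Take the parameters of Proposition 4.2. Consider measures
$$\nu=\nu_3+\nu_4-\nu_1-\nu_2,$$
where $\nu_1,\dots,\nu_4$ are probability measures on the closed $\varepsilon$-balls around $(x_\circ,v)$, $(x_\circ,v_*)$, $(x_\circ,v')$, $(x_\circ,v_*')$. By continuity there are $\varepsilon,c_0>0$ such that $\int g(t_\circ,\cdot)\,d\nu\le-c_0$ for all of them.

Fix $\theta$ so small that Theorem 3.2 applies and the remainder in Proposition 4.1 is at most $c_0\theta/2$. Put $\gamma=c_0\theta/(4T)$. Intersect the events of Theorem 3.2 with events of high probability on which $W_2(\mu_0^N,f_0)=o(1)$.

Take any sequence of initial states in these events and any diameters $r\le r_N$, with the corresponding controls $\tilde u$. By (2.4), $\mu_t^N\to f_t$ in $W_2$, uniformly on $[0,t_\circ]$. By Theorem 3.2(b) and (c), every subsequence has a further subsequence along which $\mu^N_{t_e}\to f_{t_\circ}+\theta\nu$ in $W_2$, with $\nu$ as above.

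There are no collisions after $t_e$. So for $t>t_\circ$, the measures $\mu^N_t$ converge to the solution $\mu_t$ of Proposition 4.1. The interval $[t_\circ,t_e]$ contributes $o(1)$ to the cost, and the control costs converge. Therefore
$$\limsup_{N\to\infty}J_{N,r}(\tilde u)\le J_\infty(u)-\frac{c_0\theta}{2T}=J_\infty(u)-2\gamma .$$
As the sequence was arbitrary, (b) holds on these events for all large $N$. ∎

## 7. Conclusions

Under (A) and (B), and with a non-zero initial tracking error, point particles and very small hard discs in the plane have the same mean-field limit for each fixed control, but their optimal values stay apart. A bound on the number and the speed of the agents does not prevent this. Convergence of the dynamics for each control is therefore not enough to justify mean-field optimal control. The justification for point particles uses the stronger fact that (2.4) also covers controls which depend on the microscopic state.

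The improving controls require exact knowledge of that state, and we claim no practical use for them. The threshold $r_N$ comes from a compactness argument and is not explicit. The proof uses the plane, in the count of near misses, and the jump in (A), to address single individuals. It does not cover smooth agent potentials, compactly supported initial densities, or the unmodified Morse potentials simulated in [4]. Whether $\mathcal V_{N,r}$ converges, and to which relaxed control problem, remains open.

## References

[1] T. Bodineau, I. Gallagher, L. Saint-Raymond, S. Simonella. Statistical dynamics of a hard sphere gas: fluctuating Boltzmann equation and large deviations. *Ann. of Math.* 198, 2023.

[2] S. Bolotin. Degenerate billiards. arXiv:1606.06708, 2016.

[3] B. Bonnet, F. Rossi. Variance optimization and control regularity for mean-field dynamics. arXiv:2105.01158, 2021.

[4] M. Burger, R. Pinnau, A. Roth, C. Totzeck, O. Tse. Controlling a self-organizing system of individuals guided by a few external agents — particle description and mean-field limit. arXiv:1610.01325, 2016.

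[5] M. Burger, R. Pinnau, C. Totzeck, O. Tse. Mean-field optimal control and optimality conditions in the space of probability measures. *SIAM J. Control Optim.* 59, 2021.

[6] C. Cercignani, R. Illner, M. Pulvirenti. *The Mathematical Theory of Dilute Gases.* Springer, 1994.

[7] R. L. Dobrushin. Vlasov equations. *Funct. Anal. Appl.* 13, 1979.

[8] J. Féjoz, A. Knauf, R. Montgomery. Lagrangian relations and linear point billiards. arXiv:1606.01420, 2016.

[9] M. Fornasier, S. Lisini, C. Orrieri, G. Savaré. Mean-field optimal control as Gamma-limit of finite agent controls. *European J. Appl. Math.* 30, 2019.

[10] M. Fornasier, B. Piccoli, F. Rossi. Mean-field sparse optimal control. *Philos. Trans. Roy. Soc. A* 372, 2014.

[11] M. Fornasier, F. Solombrino. Mean-field optimal control. *ESAIM Control Optim. Calc. Var.* 20, 2014.

[12] L. Mertz, V. Nersesyan, M. Rissel. Controllability and exponential mixing in singular interacting particle systems. arXiv:2607.08435, 2026.

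[13] T. Shinbrot, E. Ott, C. Grebogi, J. A. Yorke. Using chaos to direct trajectories to targets. *Phys. Rev. Lett.* 65, 1990.

[14] A.-S. Sznitman. Topics in propagation of chaos. In *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Math. 1464. Springer, 1991.
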